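\documentclass[12pt]{article}
\usepackage[hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}

\begin{document}

\title{A Short Proof of the Validity of a\\ Randomization Test for Copula Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seo (2018) tests whether two samples share a copula by pooling their normalized
ranks, permuting them, and ranking again. We give a short proof that this test has
the nominal limiting size and is consistent. The proof holds the permutation fixed
rather than the data. Within each sample, ranking is then a small order-preserving
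displacement of independent observations, and one Taylor expansion handles all such
displacements. The argument uses no coupling, contiguity, conditional weak
convergence or functional delta method, and it needs no condition on the relative
sizes of the samples.
\end{abstract}

\section{Introduction}

Two populations may have quite different marginal distributions and still exhibit
the same dependence between their variables. Copulas make this statement precise. A
distribution function with continuous margins $F_1,\dots,F_d$ equals
$C(F_1,\dots,F_d)$ for exactly one copula $C$ (Sklar, 1959), so comparing dependence
structures amounts to comparing copulas. The natural test statistic is a distance
between two empirical copulas. Its null limit involves the unknown copula and its
derivatives, which R\'emillard and Scaillet (2009) handle by a multiplier bootstrap
with estimated derivatives.

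Seo (2018) found that the derivatives need not be estimated. It is enough to pool the
normalized ranks of the two samples, permute them, and rank again within the two new
groups. The main result of that paper, its Theorem 3.2, says that the resulting test
has the nominal limiting size and is consistent. Its proof, the only one we know of,
has several stages. The coupling and contiguity results of Chung and Romano (2013)
give a permutation limit for known margins. This limit is carried over to estimated
margins and restated as conditional weak convergence. A conditional delta method is
then combined with the Hadamard differentiability theorem of B\"ucher and Volgushev
(2013), and finally two definitions of the empirical copula are compared. Beare and
Seo (2020) take a similar conditional route for tests of copula symmetry.

In this paper we replace these stages by one perturbation lemma. For a fixed
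permutation, each new group consists of two i.i.d.\ samples whose points have been
moved slightly, and without a change of order, by two rounds of ranking. A certain
linear operator is insensitive to such movements, so we never have to find out how
the points moved. The same operator leaves the empirical copula process almost
unchanged, because ranks are almost uniformly distributed. Under the null hypothesis,
every permuted process is therefore close to a weighted sum of i.i.d.\ terms, and the
classical limit theorems of Donsker and Lindeberg finish the argument.

The ingredients have precedents. Our use of thresholds, equicontinuity and the mean
value theorem is modelled on the proof by Segers (2012, Proposition 3.1) of the
representation of Stute (1984). The cancellation of marginal perturbations is known
for copulas of regression residuals. See Neumeyer and Omelka (2023), who stress that
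the perturbation need not converge. Splitting a permuted group by sample of origin
already appears in Seo's proof. The second moment argument for permutation
distributions is due to Hoeffding (1952); see also B\"ucher and Kojadinovic (2019).
Holding the permutations fixed is a familiar device for linear statistics (Lehmann
and Romano, 2005, Section 15.2; Bugni and Horowitz, 2021). Our contribution is to
combine these ideas into a direct expansion of the twice-ranked statistic.

Section 2 describes the test and the classical facts that we use. Section 3 states
two lemmas and the theorem, and Section 4 concludes. The proofs are in the Appendix.

\section{Permutation of normalized ranks}

Let $d\ge2$. We observe two independent i.i.d.\ samples in $\mathbb R^d$. The sample
$X^1,\dots,X^n$ has continuous margins $F_1,\dots,F_d$ and copula $C_1$, and the
sample $Y^1,\dots,Y^m$ has continuous margins $G_1,\dots,G_d$ and copula $C_2$. Put
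$N=n+m$, $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,N\}$. Define
$Z^i_q=F_q(X^i_q)$ for $i\in I_1$ and $Z^i_q=G_q(Y^{i-n}_q)$ for $i\in I_2$. The
vectors $Z^i$ are independent, and $Z^i$ has distribution function $C_l$ when
$i\in I_l$. After discarding a null event, the numbers $Z^1_q,\dots,Z^N_q$ are
positive and distinct for each $q$. The normalized ranks of the data are then
\begin{equation}\label{first}
\hat Z^i_q=\frac1{|I_l|}\sum_{j\in I_l}1(Z^j_q\le Z^i_q),\qquad i\in I_l .
\end{equation}
For a nonempty set $S\subset\{1,\dots,N\}$, we rank again within $S$ and form the
empirical copula:
\begin{equation}\label{second}
R^{i,S}_q=\frac1{|S|}\sum_{j\in S}1(\hat Z^j_q\le\hat Z^i_q),\qquad
\hat C_S(\bu)=\frac1{|S|}\sum_{i\in S}1(R^{i,S}\le\bu),\qquad \bu\in[0,1]^d .
\end{equation}

Fix $p\in[1,\infty]$ and $\alpha\in(0,1)$, and let $\|\cdot\|_p$ be the $L_p$ norm
for Lebesgue measure on $[0,1]^d$. Given a permutation $\pi$ of $\{1,\dots,N\}$, take
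$S=\{\pi(1),\dots,\pi(n)\}$ and set
\[
\mathfrak R^\pi=\sqrt{\frac{nm}N}\,(\hat C_S-\hat C_{S^c}),\qquad
T^\pi=\|\mathfrak R^\pi\|_p .
\]
For the identity permutation the second ranking changes nothing, so
$T=T^{\mathrm{id}}$ is the scaled distance between the empirical copulas of the two
samples. The permutation distribution and the critical value are
\[
\hat J(c)=\frac1{N!}\sum_\pi1(T^\pi\le c),\qquad
c_\alpha=\inf\{c:\hat J(c)\ge1-\alpha\}.
\]
Seo's test rejects $C_1=C_2$ if $T>c_\alpha$, and randomizes if $T=c_\alpha$.

All limits are taken along an arbitrary sequence of sample sizes with
$\min(n,m)\to\infty$. Index sets and permutations may change along this sequence. For
vectors, $|\cdot|$ is the maximum norm. For functions on $[0,1]^d$, the symbols $O_p$
and $o_p$ refer to the supremum norm. Every copula satisfies
$|C(\bu)-C(\bv)|\le\sum_q|u_q-v_q|$. We call $C$ \emph{smooth} if it has continuous
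partial derivatives $\partial_qC$ on $[0,1]^d$, which is the standing assumption of
Seo (2018). These derivatives take values in $[0,1]$.

For $i\in I_l$ and $A\subset\{1,\dots,N\}$, write
\[
e^i(\bu)=1(Z^i\le\bu)-C_l(\bu),\qquad \UU_A=\sum_{i\in A}e^i .
\]
We use Donsker's theorem in the following form. Suppose that $A$ is nonrandom, that
$|A|\to\infty$, and that the $Z^i$ with $i\in A$ have a common copula $C$. Then
$|A|^{-1/2}\UU_A$ converges weakly in $\ell^\infty([0,1]^d)$ to a centered Gaussian
process $\BB_C$ with continuous paths and covariance $C(\bu\wedge\bv)-C(\bu)C(\bv)$.
In particular, $|A|^{-1/2}\UU_A$ is asymptotically tight, bounded in probability and
asymptotically uniformly equicontinuous. We also use the fact that asymptotic
tightness and convergence of finite-dimensional distributions imply weak convergence.
See van der Vaart and Wellner (1996, Sections 1.5 and 2.5).

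\section{Test validity}

Let $\bu_{(q)}$ be the vector obtained from $\bu$ by replacing every coordinate but
the $q$-th by one. For a smooth copula $C$, define the linear operator
\[
Lf(\bu)=f(\bu)-\sum_{q=1}^d\partial_qC(\bu)\,f(\bu_{(q)}),
\]
whose norm on $\ell^\infty([0,1]^d)$ is at most $d+1$. Our first lemma says that $L$
does not detect a small order-preserving displacement of a sample. The displaced
points may depend on the data in any way.

\begin{lemma}\label{move}
Let $A\subset I_l$ and $r\ge|A|$ be nonrandom, with $r\to\infty$, and write $C=C_l$.
Let $W^i$, $i\in A$, be random points of $[0,1]^d$ such that
\[
Z^i_q\le Z^j_q\ \Longrightarrow\ W^i_q\le W^j_q\quad\text{for all }i,j,q,
\qquad\text{and}\qquad
\delta\equiv\max_{i\in A}|W^i-Z^i|=O_p(r^{-1/2}).
\]
Put $\WW(\bu)=\sum_{i\in A}\{1(W^i\le\bu)-C(\bu)\}$. Then
\begin{enumerate}
\item[(a)] $\WW=O_p(\sqrt r)$;
\item[(b)] if $C$ is smooth, $L\WW=L\UU_A+o_p(\sqrt r)$.
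\end{enumerate}
\end{lemma}

Within each of the original samples, the rankings (\ref{first}) and (\ref{second})
are displacements of this kind. Moreover, the margins of $\hat C_S$ are within
$2/|S|$ of uniform, so $L$ hardly changes $\hat C_S-C$. These two observations give
the next lemma.

\begin{lemma}\label{expand}
Let $S\subset\{1,\dots,N\}$ be nonrandom, with $k=|S|\to\infty$. Then
\begin{enumerate}
\item[(a)] $k\hat C_S=|S\cap I_1|\,C_1+|S\cap I_2|\,C_2+O_p(\sqrt k)$;
\item[(b)] if $C_1=C_2=C$ is smooth, $k(\hat C_S-C)=L\UU_S+o_p(\sqrt k)$.
\end{enumerate}
\end{lemma}

We apply Lemma \ref{expand} to $S=\{\pi(1),\dots,\pi(n)\}$ and to its complement.
Define
\[
w^\pi_i=\sqrt{\frac{nm}N}\left\{\frac{1(i\in S)}n-\frac{1(i\notin S)}m\right\},
\qquad \VV^\pi=\sum_{i=1}^Nw^\pi_ie^i,\qquad b^\pi=\sum_{i\in I_1}w^\pi_i .
\]
The weights satisfy $\sum_iw^\pi_i=0$, $\sum_i(w^\pi_i)^2=1$ and
$|w_i^\pi|\le\min(n,m)^{-1/2}$. For every nonrandom sequence of permutations, the
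identity included, we obtain
\begin{align}
\mathfrak R^\pi&=b^\pi(C_1-C_2)+O_p(1)&&\text{for all }C_1\text{ and }C_2,\label{alt}\\
\mathfrak R^\pi&=L\VV^\pi+o_p(1)&&\text{if }C_1=C_2=C\text{ is smooth}.\label{null}
\end{align}

Expansion (\ref{alt}) yields consistency, because $b^\pi$ is large for the identity
and bounded for a typical permutation. Expansion (\ref{null}) yields the limiting
size, because the weight vectors of two typical permutations are nearly orthogonal.
Let $J(c)=P(\|L\BB_C\|_p\le c)$.

\begin{theorem}\label{main}
As $\min(n,m)\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $C_1=C_2=C$ is smooth, then $P(T\le c)\to J(c)$ and
$\hat J(c)\xrightarrow{p}J(c)$ for every $c$. Both $P(T>c_\alpha)$ and
$P(T\ge c_\alpha)$ tend to $\alpha$.
\item[(ii)] If $C_1\ne C_2$, then $P(T>c)\to1$ for every constant $c$, and
$c_\alpha=O_p(1)$. Consequently $P(T>c_\alpha)\to1$.
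\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{main} is Theorem 3.2 of Seo (2018), without the assumption made there
that $n/N=\lambda+o(\min(n,m)^{-1/2})$. Seo writes the null limit as
$\|\sqrt{1-\lambda}\,\mathbb C-\sqrt\lambda\,\mathbb C'\|_p$, where $\mathbb C$ and
$\mathbb C'$ are independent copies of $L\BB_C$. This variable has distribution
function $J$ for every $\lambda$. Seo also writes both conclusions as probabilities
conditional on $\hat Z$. Since $T$ and $c_\alpha$ are functions of $\hat Z$, such
probabilities equal zero or one. This makes no difference in (ii). Part (i) must be
read, as Seo's accompanying explanation reads it, as a statement about the limiting
rejection rate. The conditional statement derived in Seo's proof is
$\hat J(c)\xrightarrow{p}J(c)$, and we prove both. Lastly, $d\ge2$ is necessary: if
$d=1$ and $n=m$, then $T=0$.
\end{remark}

\begin{remark}
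The other procedure of Seo (2018, Theorem 3.1) omits the second ranking. It uses
$\|\hat L\tilde T^\pi\|_p$, where
$\tilde T^\pi=\sum_iw_i^\pi1(\hat Z^i\le\cdot\,)$ and $\hat L$ is $L$ with estimated
derivatives. Suppose that $C_1=C_2$ is smooth. Lemma \ref{move} with $W^i=\hat Z^i$,
applied to the four sets $S\cap I_l$ and $S^c\cap I_l$, gives $\tilde T^\pi=O_p(1)$
and $L\tilde T^\pi=L\VV^\pi+o_p(1)$. If the derivative estimators are consistent in
$\|\cdot\|_p$, then $\|\hat L\tilde T^\pi\|_p=\|L\VV^\pi\|_p+o_p(1)$. The proof of
Theorem \ref{main}(i) thus shows that this permutation distribution also converges
to $J$ in probability.
\end{remark}

\begin{remark}\label{rough}
Smoothness on the closed cube fails for many common families, including correlated
Gaussian copulas and copulas with tail dependence (Segers, 2012, Example 1.1). For
$p<\infty$, our argument gives Theorem \ref{main}(i) for \emph{every} copula with
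$0<C(\frac12,\frac12,1,\dots,1)<\frac12$, and so for every copula with a positive
density. The two small changes are given at the end of the Appendix. Compare
B\"ucher, Segers and Volgushev (2014), who obtain $L_p$ limits for the empirical
copula process when the derivatives are continuous almost everywhere.
\end{remark}

\section{Final remarks}

The proof uses three properties of ranking: it preserves order within each sample, it
moves points by no more than the order of the sampling error, and it produces nearly
uniform margins. Permuted ranks have the first two properties but lose the third.
Seo's second ranking restores it, and this is why the test needs no derivative
estimates. Under the alternative we only bound the permutation distribution, since
the theorem does not require its limit.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{move}}]
Both claims are trivial if $|A|$ is bounded. Passing to subsequences, we may therefore
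assume that $|A|\to\infty$. Given $\bu$, define $\bs\in[0,1]^d$ by
\[
s_q=\max\bigl(\{0,\,u_q-\delta\}\cup\{Z^j_q:j\in A,\ W^j_q\le u_q\}\bigr).
\]
Then $|\bs-\bu|\le\delta$, and for $i\in A$,
\[
W^i_q\le u_q\iff Z^i_q\le s_q .
\]
The forward implication holds by definition. Conversely, if $0<Z^i_q\le s_q$, then
either $Z^i_q\le u_q-\delta$, or $Z^i_q\le Z^j_q$ for some $j$ with $W^j_q\le u_q$.
In both cases $W^i_q\le u_q$. It follows that
\begin{equation}\label{identity}
\WW(\bu)=\UU_A(\bs)+|A|\{C(\bs)-C(\bu)\},\qquad
\WW(\bu_{(q)})=\UU_A(\bs_{(q)})+|A|(s_q-u_q).
\end{equation}
Hence $\sup|\WW|\le\sup|\UU_A|+dr\delta=O_p(\sqrt r)$, which is (a).

Since $\delta=o_p(1)$, asymptotic equicontinuity lets us replace $\bs$ by $\bu$ in
the arguments of $\UU_A$ in (\ref{identity}), with a uniform error $o_p(\sqrt r)$.
Therefore
\begin{equation}\label{taylor}
L\WW(\bu)=L\UU_A(\bu)
+|A|\Bigl\{C(\bs)-C(\bu)-\sum_{q=1}^d\partial_qC(\bu)(s_q-u_q)\Bigr\}+o_p(\sqrt r).
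\end{equation}
By the mean value theorem and the uniform continuity of the derivatives, the
expression in braces is $\delta\cdot o_p(1)$ uniformly in $\bu$. As
$|A|\delta=O_p(\sqrt r)$, this proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{expand}}]
For $l=1,2$, put $A_l=S\cap I_l$ and $r_l=\min(k,|I_l|)$, so that
$|A_l|\le r_l\le k$ and $r_l\to\infty$. On $A_l$, both $\hat Z^i$ and $R^{i,S}$
preserve the order of the $Z^i$ in each coordinate. By (\ref{first}) and Donsker's
theorem,
\[
\max_{i\in I_l}|\hat Z^i-Z^i|\le\frac{\sup|\UU_{I_l}|}{|I_l|}=O_p(r_l^{-1/2}).
\]
Thus Lemma \ref{move}(a) applies to $W^i=\hat Z^i$ on $A_1$ and on $A_2$. Adding the
two conclusions at the points $\bu_{(q)}$ gives
\[
\sup_{0\le t\le1}\Bigl|\frac1k\sum_{j\in S}1(\hat Z^j_q\le t)-t\Bigr|=O_p(k^{-1/2}).
\]
With $t=\hat Z^i_q$, this says that $\max_{i\in S}|R^{i,S}-\hat Z^i|=O_p(k^{-1/2})$.
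Hence $\max_{i\in A_l}|R^{i,S}-Z^i|=O_p(r_l^{-1/2})$, and Lemma \ref{move} applies to
$W^i=R^{i,S}$ as well. Adding over $l$ gives (a) and, when $C_1=C_2=C$ is smooth,
\begin{equation}\label{withL}
L\{k(\hat C_S-C)\}=L\UU_S+o_p(\sqrt k).
\end{equation}

A value occurs at most twice among the $\hat Z^i_q$, once in each sample. So the
$j$-th smallest of the integers $kR^{i,S}_q$, $i\in S$, is $j$ or $j+1$, and
$|k\hat C_S(\bu_{(q)})-ku_q|\le2$. Removing $L$ from the left side of (\ref{withL})
therefore changes it by at most $2d$, which proves (b).
\end{proof}

To pass from the permutation distribution to the rejection rate, we need to know that
the null limit has no atoms. This point is left implicit in Seo (2018). Away from
zero it is a classical property of Gaussian seminorms (cf.\ Tsirel'son, 1975), and we
include a proof by convexity for completeness.

\begin{lemma}\label{atoms}
If $C$ is smooth, then $J$ is continuous.
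\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{atoms}}]
Let $c>0$. A centered Gaussian process with continuous paths on $[0,1]^d$ can be
realized as an almost surely uniformly convergent series $\sum_j\xi_jh_j$, with
independent standard normal $\xi_j$ and nonrandom continuous $h_j$ (Adler and Taylor,
2007, Section 3.1). Write $\BB_C$ in this way and condition on the tail
$\tau_k=\sum_{j>k}\xi_jh_j$. If $\|L\tau_k\|_p<c$, the convex function
$x\mapsto\|L(\sum_{j\le k}x_jh_j+\tau_k)\|_p$ equals $c$ at most once on each ray
from the origin of $\mathbb R^k$, and hence only on a Lebesgue null set. Thus
$P(\|L\BB_C\|_p=c)\le P(\|L\tau_k\|_p\ge c)$, which tends to zero as $k\to\infty$.

Since $L\BB_C$ is Gaussian with continuous paths, an atom at zero is excluded once
its variance is positive at one point. Take $\bu^*=(\frac12,\frac12,1,\dots,1)$ and
$\gamma=C(\bu^*)$, and let $\eta_q=1(Z_q\le\frac12)$ for $Z\sim C$. If $\gamma$ were
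$\frac12$ or $0$, then $\eta_2$ would equal $\eta_1$ or $1-\eta_1$ almost surely, and
$C(t,\frac12,1,\dots,1)$ would be $\min(t,\frac12)$ or $\max(t-\frac12,0)$. Neither
is differentiable. So $(\eta_1,\eta_2)$ takes each of its four values with positive
probability, namely $\gamma$ or $\frac12-\gamma$. The variance of $L\BB_C(\bu^*)$ is
that of $\eta_1\eta_2-a_1\eta_1-a_2\eta_2$, where $a_q=\partial_qC(\bu^*)$. It is
positive because $0$, $-a_1$, $-a_2$ and $1-a_1-a_2$ cannot all be equal.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
For a uniformly random $\pi$, the weights $w_i^\pi$ are exchangeable, with sum zero
and sum of squares one. Hence
\begin{equation}\label{moments}
E(w^\pi_i)^2=\frac1N,\qquad Ew^\pi_iw^\pi_j=-\frac1{N(N-1)}\quad(i\ne j).
\end{equation}

(i) Let $\pi$ and $\sigma$ be nonrandom sequences of permutations, and put
$\rho=\sum_iw^\pi_iw^\sigma_i$. The process
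\[
\VV^\pi=\sqrt{\frac mN}\,\frac{\UU_S}{\sqrt n}-\sqrt{\frac nN}\,\frac{\UU_{S^c}}{\sqrt m}
\]
is asymptotically tight by Donsker's theorem. It has the covariance kernel of
$\BB_C$, and its cross-covariance with $\VV^\sigma$ is $\rho$ times this kernel. The
summands $(w_i^\pi e^i,w_i^\sigma e^i)$ are independent, centered and bounded by
$\min(n,m)^{-1/2}$, so Lindeberg's theorem gives the finite-dimensional limits. Thus
$\VV^\pi$ converges weakly to $\BB_C$, and if $\rho\to0$, then
$(\VV^\pi,\VV^\sigma)$ converges weakly to two independent copies of $\BB_C$. By
(\ref{null}), the continuous mapping theorem and Lemma \ref{atoms},
\begin{equation}\label{pair}
P(T^\pi\le c)\to J(c),\qquad\text{and}\qquad
P(T^\pi\le c,\ T^\sigma\le c)\to J(c)^2\quad\text{if }\rho\to0 .
\end{equation}
In particular, $P(T\le c)\to J(c)$.

The sequences were arbitrary, so the first limit in (\ref{pair}) is uniform in $\pi$,
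and the second is uniform over the pairs with $|\rho|\le N^{-1/4}$. By
(\ref{moments}), the average of $\rho^2$ over all pairs is
$\sum_{i,j}(Ew_i^\pi w_j^\pi)^2=1/(N-1)$. The remaining pairs therefore make up a
fraction of at most $\sqrt N/(N-1)$. Averaging (\ref{pair}) gives
$E\hat J(c)\to J(c)$ and $E\{\hat J(c)^2\}\to J(c)^2$, whence
$\hat J(c)\xrightarrow{p}J(c)$.

For small $\varepsilon>0$, Lemma \ref{atoms} provides $c_-$ and $c_+$ with
$J(c_\pm)=1-\alpha\pm\varepsilon$. Then $c_-<c_\alpha\le c_+$ with probability
tending to one, so
\[
P(T>c_+)-o(1)\le P(T>c_\alpha)\le P(T\ge c_\alpha)\le P(T>c_-)+o(1).
\]
The outer terms tend to $\alpha-\varepsilon$ and $\alpha+\varepsilon$, and
$\varepsilon$ was arbitrary.

(ii) Copulas are continuous, so $\|C_1-C_2\|_p>0$. Since
$b^{\mathrm{id}}=\sqrt{nm/N}\to\infty$, expansion (\ref{alt}) gives
$T\xrightarrow{p}\infty$. The remainder in (\ref{alt}) is $O_p(1)$ along every
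nonrandom sequence of permutations. It is therefore bounded in probability uniformly
in $\pi$, and it remains $O_p(1)$ when $\pi$ is uniformly random and independent of
the data. For such $\pi$, (\ref{moments}) gives $E(b^\pi)^2\le n/N\le1$, so
$T^\pi=O_p(1)$. By Markov's inequality,
\[
P(c_\alpha>c)=P\{1-\hat J(c)>\alpha\}\le P(T^\pi>c)/\alpha ,
\]
and hence $c_\alpha=O_p(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{rough}}]
By Rademacher's theorem, the Lipschitz function $C$ is differentiable at almost every
interior point. Set $\partial_qC=0$ at all other points. Smoothness was used in two
places. First, the expression in braces in (\ref{taylor}) is bounded in absolute
value by $\delta\,\omega(\bu,\delta)$, where $\omega(\bu,0)=0$ and, for $t>0$,
\[
\omega(\bu,t)=\sup_{0<|\bv-\bu|\le t}
\frac{|C(\bv)-C(\bu)-\sum_q\partial_qC(\bu)(v_q-u_q)|}{|\bv-\bu|}\le2d .
\]
For $p<\infty$, dominated convergence gives $\|\omega(\cdot,t)\|_p\to0$ as
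$t\downarrow0$. Thus Lemmas \ref{move}(b) and \ref{expand}(b), and so (\ref{null}),
hold with remainders measured in $\|\cdot\|_p$. This suffices for (\ref{pair}).

Second, we must exclude an atom of $J$ at zero. The variance of $L\BB_C(\bu)$ is at
least
\[
\min_{a\in[0,1]^d}\operatorname{Var}\Bigl\{1(Z\le\bu)-\sum_qa_q1(Z_q\le u_q)\Bigr\},
\qquad Z\sim C .
\]
This bound is continuous in $\bu$. When $0<C(\bu^*)<\frac12$, it is positive at
$\bu^*$ by the proof of Lemma \ref{atoms}, and hence on a neighbourhood of $\bu^*$ in
the cube. By Fubini's theorem, $L\BB_C$ is almost surely nonzero almost everywhere on
that neighbourhood, so $J(0)=0$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Adler, R.~J. and Taylor, J.~E. (2007). \emph{Random Fields and Geometry}.
Springer.
\item Beare, B.~K. and Seo, J. (2020). Randomization tests of copula symmetry.
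\emph{Econometric Theory} 36. arXiv:1911.05307.
\item B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint
unconditional weak convergence in bootstrap consistency results. \emph{Journal of
Theoretical Probability} 32. arXiv:1706.01031.
\item B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak
convergence fails: empirical processes for dependence functions and residuals via
epi- and hypographs. \emph{Annals of Statistics} 42. arXiv:1305.6408.
\item B\"ucher, A. and Volgushev, S. (2013). Empirical and sequential empirical
copula processes under serial dependence. \emph{Journal of Multivariate Analysis}
119. arXiv:1111.2778.
\item Bugni, F.~A. and Horowitz, J.~L. (2021). Permutation tests for equality of
distributions of functional data. \emph{Journal of Applied Econometrics} 36.
arXiv:1803.00798.
\item Chung, E. and Romano, J.~P. (2013). Exact and asymptotically robust permutation
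tests. \emph{Annals of Statistics} 41, 484--507.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of
observations. \emph{Annals of Mathematical Statistics} 23, 169--192.
\item Lehmann, E.~L. and Romano, J.~P. (2005). \emph{Testing Statistical Hypotheses},
3rd ed. Springer.
\item Neumeyer, N. and Omelka, M. (2023). Generalized Hadamard differentiability of
the copula mapping and its applications. arXiv:2303.16260.
\item R\'emillard, B. and Scaillet, O. (2009). Testing for equality between two
copulas. \emph{Journal of Multivariate Analysis} 100, 377--386.
\item Segers, J. (2012). Asymptotics of empirical copula processes under
non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\item Seo, J. (2018). Randomization tests for equality in dependence structure.
arXiv:1811.02105.
\item Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs
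marges. \emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris}
8, 229--231.
\item Stute, W. (1984). The oscillation behavior of empirical processes: the
multivariate case. \emph{Annals of Probability} 12, 361--379.
\item Tsirel'son, V.~S. (1975). The density of the distribution of the maximum of a
Gaussian process. \emph{Theory of Probability and Its Applications} 20, 847--856.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\end{list}}

\end{document}
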